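# Exact almost sure rates for the kernel estimator of error density based on $L_1$-norm residuals

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The almost sure behavior of a kernel density estimator is known precisely when the sample is observed. In regression the errors are not observed, and residuals are smoothed in their place. Most work on this substitution gives conditions under which it is harmless. Here we ask when it changes the almost sure rate at a point, and by how much.

Consider the linear model
$$y_i=z_i^\top\beta+e_i,\qquad i=1,2,\dots,\tag{1.1}$$
where $\beta\in R^p$, $p$ is fixed, and the $e_i$ are i.i.d. with density $f$ and median zero. Let $\tilde\beta_n$ be the least absolute deviations (LAD) estimator, that is, the minimizer of $\sum_{i\le n}|y_i-z_i^\top b|$. If there are several minimizers, we take the lexicographically smallest. Li (1995) studied the estimator
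$$\tilde f_n(x)=(nh_n)^{-1}\sum_{i=1}^nK\Big(\frac{y_i-z_i^\top\tilde\beta_n-x}{h_n}\Big).\tag{1.2}$$
The point $x=0$ is of special interest, because $f(0)$ enters the LAD tests.

Put $\sigma^2=f(x)\int K^2$ and $\ell_n=\log\log n$. For the estimator $f_n$ computed from the true errors, Hall (1981) and Deheuvels and Mason (1994) established the law of the iterated logarithm
$$\limsup_{n\to\infty}\pm\sqrt{nh_n/(2\ell_n)}\,\big(f_n(x)-Ef_n(x)\big)=\sigma\qquad a.s.\tag{1.3}$$
It holds when $h_n\downarrow0$, $nh_n\uparrow\infty$ and $nh_n/\ell_n\to\infty$. Chai and Li (1993) obtained the same law for least squares residuals and the uniform kernel, under conditions which imply $\sqrt n h_n\to\infty$. For LAD residuals, Li (1995) proved strong consistency when $\sqrt nh_n/\log n\to\infty$, but gave no exact rate. Later strong laws for residual-based estimators in other models include Devroye, Felber, Kohler and Krzyżak (2012), Hilgert and Portier (2009) and Liu and Zhang (2020). They also show that familiar limit theorems survive the substitution.

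We show that the barrier $h_n\approx n^{-1/2}$ is real, and we find the law on both sides of it. The design points are assumed to be i.i.d., bounded, independent of the errors, and to contain an intercept. The density $f$ is positive and Lipschitz near $0$ and $x$, and no moments are needed. The kernel has bounded variation and compact support, and $h_n\downarrow$, $nh_n\uparrow$, $nh_n^3/\ell_n\to0$. Define
$$w=\max_zP(z_1=z),\qquad L_n=\log_+\frac1{\sqrt n\,h_n},$$
$$\Lambda_n=\begin{cases}\sqrt{2L_n+\ell_n},&\text{if }(2w-1)L_n\le(1-w)\ell_n\quad\text{(case I)},\\[2pt] \sqrt{w(L_n+\ell_n)}+\sqrt{(1-w)L_n},&\text{otherwise}\quad\text{(case II)}.\end{cases}\tag{1.4}$$
Our main result is that, if also $nh_n/\log n\to\infty$, then
$$\limsup_{n\to\infty}\pm\frac{\sqrt{nh_n}\,(\tilde f_n(x)-f(x))}{\sqrt2\,\Lambda_n}=\sigma\qquad a.s.\tag{1.5}$$
Thus for $h_n=n^{-a}$ with $1/2<a<1$ the iterated logarithm becomes a single logarithm. The constant then depends on the design, but only through the mass $w$ of its largest atom, and it has a transition at $w=1/2$. We also prove that for $h_n=c\log n/n$, with any $c>0$, the sequence $\tilde f_n(x)$ almost surely fails to converge, although $f_n(x)\to f(x)$ a.s.

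The closest earlier result is due to Deheuvels (1997). He found that local increments of the uniform quantile process obey a functional strong law with normalization $\{2h_n(L_n+\ell_n)\}^{1/2}$. This corresponds to $p=1$, $w=1$ and $x=0$ above, and the quantity $L_n$ comes from his work. To our knowledge no such law has been given for $p\ge2$, where (1.5) shows that a different normalization is needed.

Formula (1.4) has a heuristic explanation. As $m$ runs from $n$ to $2n$, the estimator $\tilde\beta_m$ moves like a Brownian motion in a region of diameter $n^{-1/2}$. Whenever it moves by $h_n$, new errors enter the window. For $p\ge2$ a Brownian path has dimension two, so about $e^{2L_n}$ windows are tried. Observations that share one design point see only one projection of the path, and they try only $e^{L_n}$ windows. Accordingly,
$$\Lambda_n=\max\{\sqrt{ws}+\sqrt{(1-w)t}:\ s,t\ge0,\ s\le L_n+\ell_n,\ s+t\le2L_n+\ell_n\}.$$
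Maximizations of this form occur in the generalized random energy model of Derrida (1985).

Two difficulties stand in the way of a proof. At $x=0$, the errors in the window are the ones that steer $\tilde\beta_m$. Also, $h_n$ may be far smaller than the remainder, of order about $n^{-3/4}$, in the Bahadur representation of $\tilde\beta_m$ (Babu (1989)). We handle the first difficulty by conditioning on two LAD fits at once, and the second by linearizing the path on a decreasing sequence of time scales.

Section 2 lists the conditions and some known inequalities. Section 3 contains the results and their proofs, and Section 4 gives examples.

## 2. Preliminaries

Fix $x\in R^1$. The following conditions are in force throughout.

(C1) The pairs $(z_i,e_i)$ are i.i.d., and $z_1$ is independent of $e_1$. The law $\mu$ of $z_1$ has compact support $\mathcal Z\subset\{1\}\times R^{p-1}$, and $\Sigma=Ez_1z_1^\top>0$.

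(C2) The distribution function $F$ of $e_1$ satisfies $F(0)=1/2$. Its density $f$ is positive and Lipschitz on neighborhoods of $0$ and of $x$.

(C3) $K$ has bounded variation and compact support, and $\int K=1$.

(C4) $h_n$ is nonincreasing, $nh_n$ is nondecreasing, $nh_n^3/\ell_n\to0$ and $\liminf nh_n/\log n>0$.

We work in a *block* $n\le m\le2n$ with $n$ large. We write $h,L,\ell,\Lambda$ for $h_n,L_n,\ell_n,\Lambda_n$, and put $\lambda=L+\ell$. The bounds implied by $O$ and $o$ are nonrandom and uniform over the block. By (C4) and (1.4),
$$h/2\le h_m\le h,\quad \lambda\le\log n,\quad \lambda=O(nh),\quad \lambda\le\Lambda^2\le2\lambda,\quad \Lambda_m/\Lambda\to1,\tag{2.1}$$
$$\text{either}\quad nh\ge n^{1/3}\quad\text{or}\quad\lambda\ge\tfrac16\log n.\tag{2.2}$$
An event is called *negligible* if its probability is $O(e^{-10\lambda})$.

LEMMA 2.1. (*Bernstein Inequality*). *Let $X_i$ be independent and centered, with $|X_i|\le M$ and $\sum EX_i^2\le V$. Then $P(|\sum X_i|>\sqrt{2Vt}+Mt)\le2e^{-t}$ for $t>0$.*

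LEMMA 2.2. (*Esseen* (1968)). *Let $X_i$ be i.i.d. in $R^d$, with $|X_i|\le M$ and covariance matrix at least $M^{-1}I$. Then for $t\ge1$,*
$$\sup_yP\Big(\Big|\sum_{i\le N}X_i-y\Big|\le t\Big)\le C(M,d)\,(t/\sqrt N)^d.$$

The next inequality combines Corollary 5.1 of Chernozhukov, Chetverikov and Kato (2014), the concentration inequality of Talagrand (1996) and the maximal inequality of Montgomery-Smith (1993).

LEMMA 2.3. *Let $\xi_i$ be i.i.d., and let $\mathcal H$ be a measurable class of functions with envelope $G\le M$. Suppose that it is of VC type: for every probability $Q$ and $0<\varepsilon\le1$, it is covered by $(M/\varepsilon)^M$ balls of radius $\varepsilon\|G\|_{L_2(Q)}$ in $L_2(Q)$. If $Eg(\xi_1)^2\le V$ on $\mathcal H$ and $t\ge1+\log_+(EG(\xi_1)^2/V)$, then*
$$P\Big(\max_{m\le N}\sup_{g\in\mathcal H}\Big|\sum_{i\le m}(g(\xi_i)-Eg(\xi_i))\Big|>C(M)(\sqrt{NVt}+t)\Big)\le e^{-t}.$$

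All our classes consist of finite sums and products of three kinds of functions: fixed bounded functions, indicators of slabs or points, and a function of bounded variation composed with affine maps of $(z,e)$. Such classes are of VC type; see Nolan and Pollard (1987). If all members vanish off some set, a constant times its indicator can serve as the envelope.

## 3. Almost sure theory of the estimator based on $L_1$-norm

Put $b_m=\tilde\beta_m-\beta$ and
$$s_{im}=\operatorname{sgn}(e_i-z_i^\top b_m),\qquad u_{im}=\frac{e_i-z_i^\top b_m-x}{h_m},\qquad T_m=mh_m(\tilde f_m(x)-f(x)).$$
Let $\mathcal F_m$ be the $\sigma$-field generated by $(z_i,e_i)_{i\le m}$. Let $\mathcal G_m$ be generated by $b_m$ and $(z_i,s_{im})_{i\le m}$.

Choose $z_*\in\mathcal Z$ with $\mu\{z_*\}=w$, and put $D_1=\{z_*\}$, $D_2=\mathcal Z\setminus D_1$. Let $\mathcal D$ be any fixed finite family of Borel sets that contains $D_1$ and $D_2$.

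### 3.1. Some lemmas

For a single fit, the first lemma is implicit in the description of regression quantiles and their exact density by Koenker and Bassett (1978). We need it for two fits.

LEMMA 3.1. (*Conditional Independence*). *Let $m\le m'$, and suppose that $z_1,\dots,z_m$ span $R^p$. Almost surely each of the two fits has exactly $p$ zero residuals. Given $\mathcal G_m\vee\mathcal G_{m'}$, the errors $e_1,\dots,e_{m'}$ are independent. An error with a zero residual is constant. Every other $e_i$ has law $F$ conditioned on the open interval $J_i$ prescribed by $s_{im'}$ and, if $i\le m$, by $s_{im}$.*

PROOF. Fix the design. Almost surely no $b$ gives zero residuals at a linearly dependent family of design points.

The design points with zero residual at $b_m$ span $R^p$. Otherwise the objective would be affine, hence constant, on a segment centered at $b_m$, contrary to the lexicographic rule. So the zero residuals form a set $H$ of $p$ indices, and $b_m=b_H$, the solution of $z_i^\top b=e_i$, $i\in H$.

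If the residuals at $b$ have sign vector $s$, then a small step $v$ changes the objective by $\sum_{s_i=0}|z_i^\top v|-\sum s_iz_i^\top v$. By convexity, $s$ alone decides whether $b$ is the lexicographically smallest minimizer.

Let $s,s'$ be sign vectors with this property for the sample sizes $m,m'$, and let $H,H'$ be their zero sets. The event that they are the signs of the two fits is
$$\{\operatorname{sgn}(e_i-z_i^\top b_H)=s_i,\ i\le m;\quad \operatorname{sgn}(e_i-z_i^\top b_{H'})=s_i',\ i\le m'\}.$$
The vector $(e_i)_{i\in H\cup H'}$ and the pair $(b_H,b_{H'})$ determine each other. Once they are given, the event is a product of intervals in the remaining errors. □

Put $\Gamma=(2f(0)\Sigma)^{-1}$ and $S_{m,m'}=\sum_{m<i\le m'}z_i\operatorname{sgn}(e_i-z_i^\top b_m)$.

LEMMA 3.2. *Let $r=C\sqrt{\lambda/n}$ with a sufficiently large constant $C$. There is an event $\Omega_n$ with negligible complement on which $z_1,\dots,z_n$ span $R^p$ and the following hold for all $m\le m'$ in the block, $0\le j\le m$ and $D\in\mathcal D$:*
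$$|b_m|\le r,\qquad \big|\#\{j<i\le m:z_i\in D,\ s_{im}=\pm1\}-\tfrac12(m-j)\mu(D)\big|\le C'\sqrt{n\lambda},\tag{3.1}$$
$$n|b_{m'}-b_m|=O\big((m'-m)^{1/2}\log n\big),\tag{3.2}$$
$$m'(b_{m'}-b_m)=\Gamma S_{m,m'}+O\big((m'-m)^{1/4}\log n\big).\tag{3.3}$$

PROOF. The design fails to span with exponentially small probability. Let
$$\Psi_m(b)=\sum_{i\le m}z_i\operatorname{sgn}(e_i-z_i^\top b),\qquad\psi(b)=E\Psi_1(b).$$
The optimality condition and Lemma 3.1 give $\Psi_m(b_m)=O(1)$. We have $\psi(0)=0$, and near the origin
$$\psi(b')-\psi(b)=-\Gamma^{-1}(b'-b)+O\big((|b|+|b'|)|b'-b|\big).$$
Since $-b^\top\psi(b)/|b|$ is nondecreasing along rays, $|\psi(b)|\ge c\min(|b|,1)$ for some $c>0$.

Lemma 2.3 with $t=10\lambda$ gives $\sup_b|\Psi_m(b)-m\psi(b)|=O(\sqrt{n\lambda})$, and hence $|b_m|\le r$. Applied to the indicators of $\{z\in D,\ \pm(e-z^\top b)>0\}$, it gives the second part of (3.1).

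Given $\mathcal F_m$, the terms of $S_{m,m'}$ are i.i.d. and bounded, with mean $\psi(b_m)$. Hoeffding's maximal inequality gives, for $\tau\le n$ and $t\ge\lambda$,
$$P\Big(|b_m|\le r,\ \max_{0\le m'-m\le\tau}|S_{m,m'}|>C\sqrt{\tau t}\Big)\le e^{-t}.\tag{3.4}$$
In particular, $|S_{m,m'}|\le C\sqrt{(m'-m)\log n}$ for all pairs, outside a negligible event.

Next apply Lemma 2.3 with $t=11\log n$ to the summands of $\Psi_m(b')-\Psi_m(b)$, where $|b|,|b'|\le r$ and $|b'-b|\le2^j/n$, for each $0\le j\le\log_2n$. Their second moments are $O(2^j/n)$. Write $\Delta=n|b_{m'}-b_m|$. Since $\Psi_{m'}(b_{m'})-\Psi_{m'}(b_m)=-S_{m,m'}+O(1)$, we obtain
$$m'(b_{m'}-b_m)=\Gamma S_{m,m'}+O\big(r\Delta+\sqrt{\Delta\log n}+\log n\big).$$
This gives (3.2). Substituting (3.2) in the remainder gives (3.3). □

Let $\Xi_m\in\mathcal G_m$ be the event that $z_1,\dots,z_m$ span $R^p$ and (3.1) holds at time $m$. The next lemma bounds the probability that a projection of the path returns to within $O(h)$ of an earlier position.

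LEMMA 3.3. *Fix $\delta,M>0$ and $d\in\{1,2\}$, and put $\pi_{m,m'}=\min(1,nh/\sqrt{m'-m})$. Uniformly over $m\le m'$ in the block, and over $d\times p$ matrices $U$ with $d$ singular values in $[\delta,1/\delta]$,*
$$P\big(\Omega_n,\ |U(b_{m'}-b_m)|\le Mh\ \big|\ \mathcal F_m\big)\le e^{o(\lambda)}\pi_{m,m'}^d.$$

PROOF. We may assume that $\tau_0=m'-m>(nh)^2$. Define $\tau_{j+1}=\lfloor\sqrt{\tau_j}\rfloor$ until the first index $J$ with $\tau_J\le(nh)^4$, and put $\tau_{J+1}=0$. Let $m_j=m'-\tau_j$. Let $t_j=\sqrt{\tau_{j+1}}$ for $j<J$, and $t_J=nh$.

If $nh\ge n^{1/3}$, put $\omega=1$; in this case $J=0$. Otherwise put $\omega=\log n$. In both cases $nh+\tau_j^{1/4}\log n\le C\omega t_j$ for all $j\le J$.

On the event in question, (3.2) gives $n|U(b_{m_{j+1}}-b_m)|\le C\omega t_j$. By (3.3), all the events
$$E_j=\big\{|b_{m_j}|\le r,\ |m_{j+1}U(b_{m_j}-b_m)+U\Gamma S_{m_j,m_{j+1}}|\le C\omega t_j\big\}\in\mathcal F_{m_{j+1}}$$
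then occur. Given $\mathcal F_{m_j}$, and if $|b_{m_j}|\le r$, the sum $S_{m_j,m_{j+1}}$ has at least $\tau_j/2$ bounded i.i.d. terms with covariance matrix $\Sigma+O(r^2)$. Lemma 2.2 gives
$$P(E_j\mid\mathcal F_{m_j})\le(C\omega t_j/\sqrt{\tau_j})^d.$$
The product of these bounds telescopes to $(C\omega)^{d(J+1)}\pi_{m,m'}^d$. The prefactor is bounded if $nh\ge n^{1/3}$. Otherwise it is $\exp O((\log\log n)^2)$, which is $e^{o(\lambda)}$ by (2.2). □

LEMMA 3.4. *Let $g$ be a bounded Borel function with compact support. On $\Xi_m$, for $D\in\mathcal D$ and $0\le j\le m$,*
$$\sum_{j<i\le m,\ z_i\in D}E[g(u_{im})\mid\mathcal G_m]=(m-j)h_m\mu(D)f(x)\int g+O(1+nh^2+h\sqrt{n\lambda}).$$
*The remainder is $o(\sqrt{nh\lambda})$. The formula remains true if $g(u_{im})$ is multiplied by $f(x)/f(e_i)$ or by its square.*

PROOF. Use Lemma 3.1 with $m'=m$. If $s_{im}=\pm1$, then $F(J_i)=1/2+O(r)$. Also $f(e_i)=f(x)+O(h+r)$ whenever $g(u_{im})\ne0$. Hence, with or without the extra factor,
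$$E[g(u_{im})\mid\mathcal G_m]=2h_mf(x)\int_{\pm(x+h_mu)>0}g(u)\,du+O(h(h+r)).$$
Sum over $i$ by means of (3.1). The zero residuals contribute $O(1)$. The order of the remainder follows from (C4). □

We shall use Lemma 2.3 in the following form. Suppose that the members of one of our classes vanish for $|e-x|>C(h+r)$ and have second moments $O(\eta h)$, where $e^{-\lambda}\le\eta\le1$. Since $r/h\le C\sqrt\lambda e^L$, we may take $t=11\lambda$. Then, except with probability $e^{-11\lambda}$, all centered partial sums within a given run of $N$ consecutive indices are
$$O\big(\sqrt{N\eta h\lambda}+\lambda\big).\tag{3.5}$$

For $j=1,2$ define
$$T_m^j(b)=\sum_{i\le m,\ z_i\in D_j}K\Big(\frac{e_i-z_i^\top b-x}{h_m}\Big)-mh_m\mu(D_j)f(x),$$
so that $T_m=T_m^1(b_m)+T^2_m(b_m)$.

LEMMA 3.5. *Suppose that $nh/\log n\to\infty$. Outside a negligible event,*
$$T^j_{m'}(b')-T^j_m(b)=o(\sqrt{nh\lambda})$$
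*uniformly for $m,m'$ in the block with $|m'-m|\le n/\lambda$, and for $|b|,|b'|\le r+h$ with $|b'-b|\le h/\lambda$.*

PROOF. The means are $O(nh(h+r))=o(\sqrt{nh\lambda})$, so we may center. By (C4), $|h_{m'}-h_m|\le h/\lambda$. Since $K$ has bounded variation, the difference of the two summands with the same index has second moment $O(h/\lambda)$. By (3.5) with $\eta=1/\lambda$, the common indices contribute $O(\sqrt{nh}+\lambda)$.

For the remaining indices, cut the block into runs of length $\lceil n/\lambda\rceil$ and apply (3.5) with $\eta=1$ to each run. This gives the same bound. It is $o(\sqrt{nh\lambda})$ because $\lambda\to\infty$ and $\lambda=o(nh)$. □

### 3.2. Main results

We begin with the upper bound.

LEMMA 3.6. *If $nh_n/\log n\to\infty$, then $\limsup_m|T_m|/(\sqrt{2mh_m}\,\Lambda_m)\le\sigma$ a.s.*

PROOF. Put $\alpha=1$ in case I and $\alpha=\{(1-w)\lambda/(wL)\}^{1/2}$ in case II. Then $0\le\alpha\le1$, and direct substitution shows that
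$$(1-\alpha)\sqrt{w\lambda}+\sqrt{(\alpha^2w+1-w)(L+\lambda)}=\Lambda.\tag{3.6}$$
We write $T_m=(1-\alpha)T_m^1(b_m)+(\alpha T_m^1+T_m^2)(b_m)$ and bound the two parts on different grids. Fix $\varepsilon>0$.

*A grid in space.* The quantity $T_m^1(b)$ depends on $b$ only through $z_*^\top b$. Take a grid of mesh $h/\lambda$ for this scalar, over the range given by $|b|\le r$, and a grid of mesh $\lfloor n/\lambda\rfloor$ for $m$. There are $O(\lambda^3e^L)$ grid pairs. At each of them apply Lemma 2.1 with $t=(1+\varepsilon)\lambda$.

A change of at most $h/\lambda$ in the intercept of $b_m$ moves $z_*^\top b_m$ to a grid point. So Lemma 3.5 gives
$$|T_m^1(b_m)|\le\sigma\sqrt{2mh_m\,w(1+\varepsilon)\lambda}+o(\sqrt{nh\lambda})\tag{3.7}$$
throughout the block, except on a negligible event and an event of probability $O(\lambda^3e^{-\ell-\varepsilon\lambda})$.

*A grid in time.* Let $\tau=\min(n,(nh)^2)/\lambda^8$, and take the times $n,n+\lceil\tau\rceil,n+2\lceil\tau\rceil,\dots$ in the block. There are $O(\lambda^8e^{2L})$ of them. At each grid time $m$, condition on $\mathcal G_m$. On $\Xi_m$, Lemmas 3.1 and 3.4, and Lemma 2.1 with $t=L+(1+\varepsilon)\lambda$, give
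$$|(\alpha T_m^1+T_m^2)(b_m)|\le\sigma\sqrt{2mh_m(\alpha^2w+1-w)(L+\lambda+\varepsilon\lambda)}+o(\sqrt{nh\lambda}).\tag{3.8}$$
The total probability of failure on $\Omega_n$ is $O(\lambda^8e^{-\ell-\varepsilon\lambda})$.

Every $m'$ in the block has a grid time $m$ with $0\le m'-m\le\tau$. By (3.3), and (3.4) with $t=13\lambda$, outside a negligible event all such pairs satisfy
$$n|b_{m'}-b_m|\le C\big(nh\lambda^{-7/2}+\sqrt{nh}\,\lambda^{-2}\log n\big)\le nh/\lambda.$$
The last step uses (2.2). Lemma 3.5 now extends (3.8) to the whole block.

All the exceptional probabilities are summable along $n=2^k$. Combine (3.6)–(3.8) with the Borel–Cantelli lemma and (2.1), and let $\varepsilon\to0$. □

For the lower bound we use a second moment argument with truncated exponential weights, as in the theory of multiplicative chaos; see Berestycki (2017). The weights are chosen so that they do not disturb the law of the LAD fit. For $R\ge1$ define
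$$K^*(u)=K(u)-\frac1R\Big(I_{(0,R]}(u)\int_0^\infty K+I_{[-R,0)}(u)\int_{-\infty}^0K\Big)\quad(u\ne0),\qquad K^*(0)=0.$$
Then $K^*$ has integral zero over each half-line. As $R\to\infty$, both $\nu=\int K^{*2}$ and $\nu'=\int KK^*$ tend to $\int K^2$.

LEMMA 3.7. *Fix $R$ with $\nu'>0$, and an integer $q\ge4$. There is a constant $C_1$ with the following property. If $0<\zeta<1$ and*
$$C_1\zeta\limsup_{n\to\infty}\sqrt{(L_n+\ell_n)/(nh_n)}<1-\zeta^2,\tag{3.9}$$
*then almost surely*
$$\limsup_{m\to\infty}\frac{\pm T_m}{\sqrt{2mh_m}\,\Lambda_m}\ge c_*:=\zeta\Big(1-\frac2q\Big)\nu'\sqrt{f(x)/\nu}.$$

PROOF. *Step 1. The weights.* Put $\varepsilon=(1-\zeta^2)/5$ and $\vartheta=\zeta\sqrt{\lambda/(nh)}$. Below, $C_2$ is a sufficiently large constant that depends neither on $\zeta$ nor on the number $\eta$ chosen next. With $C_1=10C_2$, condition (3.9) gives $C_2\vartheta<\varepsilon/2$ for large $n$. Choose $\eta>0$ with $C_2\sqrt{2\eta}\le\varepsilon/2$.

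Every $a\in\mathcal Z$ has a neighborhood of mass at most $\eta$ after $a$ is removed. By compactness there are $\delta>0$ and a finite set $\mathcal A\subset\mathcal Z$ such that
$$\text{each ball $V$ of radius $\delta$ centered in $\mathcal Z$ has }\mu(V\setminus\{a\})\le\eta\text{ for some }a\in\mathcal A.\tag{3.10}$$
Include the singletons of $\mathcal A$ in $\mathcal D$.

In case I let $\gamma(z)=\sqrt{L+\lambda}$. In case II let $\gamma(z_*)=\sqrt{\lambda/w}$, and let $\gamma(z)=\sqrt{L/(1-w)}$ on $D_2$, which is empty if $w=1$. In both cases
$$\gamma=O(\sqrt\lambda),\qquad\int\gamma\,d\mu=\Lambda,\qquad\int\gamma^2d\mu\le L+\lambda,\qquad\gamma(a)^2\mu\{a\}\le\lambda\ \text{ for all }a.\tag{3.11}$$

Take $n=q^k$ and $n<m\le2n$. With the sign chosen in the statement, define
$$X_{im}=\pm\zeta\gamma(z_i)\sqrt{\frac2{mh_m\nu f(x)}}\;K^*(u_{im})\frac{f(x)}{f(e_i)},$$
$$W_m^D=\prod_{2n/q<i\le m,\ z_i\in D}(1+X_{im}),\qquad W_m=I_{\Xi_m}W_m^{\mathcal Z}.$$
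On $\Xi_m$ we have $|X_{im}|\le C_2\vartheta<1/2$.

Let $K^*$ vanish outside $[-\rho,\rho]$. As a function of $e_i$, the variable $X_{im}$ is supported on a window with center $x+z_i^\top b_m$ and radius $\rho h_m$. Its integral against $f$ vanishes on each half of this window. On $\Xi_m$, the point $z_i^\top b_m$ is the center of the window if $x=0$, and lies outside the window if $x\ne0$. Hence $X_{im}=0$ at a zero residual, and Lemma 3.1 gives
$$E[X_{im}\mid\mathcal G_m]=0\ \text{ on }\Xi_m,\qquad E[W_m\mid\mathcal G_m\vee\mathcal F_{2n/q}]=I_{\Xi_m}.\tag{3.12}$$

By Lemma 3.4, on $\Xi_m$, for $D=\mathcal Z$ or $D=\{a\}$ with $a\in\mathcal A$,
$$\sum_{i\le m,\ z_i\in D}E[X_{im}^2\mid\mathcal G_m]\le2\zeta^2\int_D\gamma^2d\mu+o(\lambda).\tag{3.13}$$
In particular $EW_m^2\le e^{5\lambda}$.

*Step 2. The first moment.* Fix $c<c_*$. Let $A_m$ be the event that
$$\pm T_m\ge c\sqrt{2mh_m}\,\Lambda,\qquad W_m^{\mathcal Z}\le e^{L+(\zeta^2+\varepsilon)\lambda},\qquad\max_{a\in\mathcal A}W_m^{\{a\}}\le e^{(\zeta^2+\varepsilon)\lambda}.$$
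On $\Xi_m$, multiply the conditional law given $\mathcal G_m$ by $W_m$. By (3.12) the result is a probability, under which the errors are still independent.

By Lemma 3.4, under this probability $\pm T_m$ has variance $O(nh)$ and mean
$$\zeta\Big(1-\frac{2n}{qm}\Big)\nu'\sqrt{f(x)/\nu}\,\sqrt{2mh_m}\,\Lambda+o(\sqrt{nh\lambda}).$$
We have $(1+y)\log(1+y)\le y+y^2/2+|y|^3$ for $|y|\le1/2$. So, for the sets $D$ in (3.13), $\log W_m^D$ has variance $O(\lambda)$ and mean at most
$$\zeta^2\int_D\gamma^2d\mu+C_2\vartheta\lambda+o(\lambda).$$
Chebyshev's inequality and (3.11) give, uniformly in $m$,
$$E[W_m;A_m]\to1.\tag{3.14}$$

*Step 3. Slabs of small mass.* Let $C_0=2\rho+\max_{\mathcal Z}|z|$ and
$$B_j(v)=\{z\in\mathcal Z:|z^\top v|\le jC_0h\}.$$
We claim that outside a negligible event, for all $m$ in the block with $|b_m|\le r$, all $|v|\le2r$ and all $a$,
$$\mu(B_1(v)\setminus\{a\})\le2\eta\ \Longrightarrow\ W_m^{B_1(v)\setminus\{a\}}\le e^{\varepsilon\lambda},\tag{3.15}$$
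$$\mu(B_3(v))\le e^{-\varepsilon\lambda}\ \Longrightarrow\ W_m^{B_1(v)}\le C.\tag{3.16}$$

Let $\eta'$ be $2\eta$ or $e^{-\varepsilon\lambda}$. Let $D$ range over the sets of mass at most $\eta'$ obtained from a slab by removing at most one point. The functions
$$I_D(z)\,\lambda^{-1/2}\gamma(z)\,K^*\Big(\frac{e-z^\top b-x}{h'}\Big)\frac{f(x)}{f(e)},\qquad|b|\le r,\quad h/2\le h'\le h,$$
have mean zero and second moments $O(\eta'h)$. Since $\log(1+y)\le y$, the bound (3.5) gives
$$\log W_m^D\le C_2(\sqrt{\eta'}+\vartheta)\lambda.$$
This proves (3.15). It also proves (3.16) when $nh\ge\lambda^3$, since then $\vartheta\lambda\le1$.

Suppose that $nh<\lambda^3$. Then $e^{-\varepsilon\lambda}\le n^{-\varepsilon/6}$ by (2.2). Take $h$-nets of $\{|b|\le r\}$ and $\{|v|\le2r\}$, giving at most $n^{2p}$ pairs $(b_0,v_0)$. For a pair with $\mu(B_2(v_0))\le e^{-\varepsilon\lambda}$, count the indices $i\le2n$ such that
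$$z_i\in B_2(v_0),\qquad|e_i-z_i^\top b_0-x|\le C_0h.$$
This count is binomial with mean at most $n^{-\varepsilon/7}$, so it reaches $N_0$ with probability at most $n^{-N_0\varepsilon/7}$. For a large constant $N_0$, all these counts are below $N_0$ outside a negligible event.

If $|v-v_0|\le h$, then $B_1(v)\subset B_2(v_0)\subset B_3(v)$. Hence fewer than $N_0$ factors of the product in (3.16) differ from one. This proves (3.16).

*Step 4. Two times in one block.* Let $m\le m'$, $v=b_{m'}-b_m$ and $B=B_1(v)$. We work on $\Xi_m\cap\Xi_{m'}$.

If $z_i\notin B$, the two windows of $e_i$ are disjoint. Moreover, neither $z_i^\top b_m$ nor $z_i^\top b_{m'}$ lies in an open half of either window. So $X_{im}X_{im'}=0$ for $i\le m$, and every factor of $W_m^{B^c}$ and $W_{m'}^{B^c}$ has conditional mean one given $\mathcal G_m\vee\mathcal G_{m'}$. By Lemma 3.1, for every $G\in\mathcal G_m\vee\mathcal G_{m'}$ contained in $\Xi_m\cap\Xi_{m'}$,
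$$E[W_mW_{m'}^{B^c};G]=E[W_m^B;G]=E[W_m;G].\tag{3.17}$$
Since $W_m$ is $\mathcal F_m$-measurable, $EW_m\le1$ and $EW_m^2\le e^{5\lambda}$, the Cauchy–Schwarz inequality gives
$$E[W_m;G]\le\operatorname{ess\,sup}P(G\cap\Omega_n\mid\mathcal F_m)+O(e^{-5\lambda/2}).\tag{3.18}$$

Split $\Xi_m\cap\Xi_{m'}$ into three events. The bounds on the weights below hold on $A_{m'}$, outside the negligible event of Step 3.

(i) On $G_1$, $\mu(B_3(v))\le e^{-\varepsilon\lambda}$. Then $W_{m'}^B\le C$.

(ii) On $G_2$, the condition in (i) fails, but $\mu(B\setminus\{a\})\le2\eta$ for some $a\in\mathcal A$. Then $W_{m'}^B\le e^{(\zeta^2+2\varepsilon)\lambda}$. Markov's inequality for $\mu(B_3(v))$, Fubini's theorem and Lemma 3.3 with $U=z^\top$ give
$$P(G_2\cap\Omega_n\mid\mathcal F_m)\le e^{\varepsilon\lambda+o(\lambda)}\pi_{m,m'}.$$

(iii) On the remaining event $G_3$ we use $W_{m'}\le e^{L+(\zeta^2+\varepsilon)\lambda}$. By (3.10), $B$ has mass at least $\eta$ outside every ball of radius $\delta$ centered in $\mathcal Z$. Hence
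$$(\mu\otimes\mu)\{(z,\bar z)\in B^2:|z-\bar z|\ge\delta\}\ge\eta^2.$$
Such $z$ and $\bar z$ both have first coordinate one, so they are uniformly linearly independent. Markov's inequality, Fubini's theorem and Lemma 3.3 with $U=(z,\bar z)^\top$ give
$$P(G_3\cap\Omega_n\mid\mathcal F_m)\le e^{o(\lambda)}\pi_{m,m'}^2.$$

On $A_m\cap A_{m'}$ we have $W_mW_{m'}\le e^{4\lambda}$, so the negligible event of Step 3 contributes $O(1)$. Use (3.17) on $G_1$ and $G_2$, and (3.18) on all three events. This yields
$$E[W_mW_{m'};A_m\cap A_{m'}]\le C+e^{(\zeta^2+3\varepsilon+o(1))\lambda}\big(\pi_{m,m'}+e^L\pi_{m,m'}^2\big).\tag{3.19}$$

*Step 5. Conclusion.* For $n=q^k$ put $Y_k=n^{-1}\sum_{n<m\le2n}W_mI_{A_m}$. Averaged over the pairs in the block, $\pi_{m,m'}$ is $O(e^{-L})$ and $\pi_{m,m'}^2$ is $O((1+L)e^{-2L})$. Since $\zeta^2+3\varepsilon=1-2\varepsilon$, (3.19) gives, for large $k$,
$$EY_k^2\le C+e^{(1-\varepsilon)\lambda-L}\le C+e^{(1-\varepsilon)\ell}=O(k^{1-\varepsilon}).$$
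By (3.14), $EY_k\to1$. If $k<k'$, then $Y_k$ is $\mathcal F_{2q^{k'-1}}$-measurable, and (3.12) gives $EY_kY_{k'}\le1$.

For $Z_N=N^{-1}\sum_{N<k\le2N}Y_k$ it follows that
$$P(Z_N>0)\ge(EZ_N)^2/EZ_N^2\longrightarrow1.$$
Hence almost surely infinitely many $A_m$ occur. Use (2.1) and let $c\uparrow c_*$. □

THEOREM 3.1. (*Exact Almost Sure Rate of $\tilde f_n(x)$*). *Suppose that* (C1)–(C4) *hold and $nh_n/\log n\to\infty$. With $\Lambda_n$ given by* (1.4),
$$\limsup_{n\to\infty}\pm\frac{\sqrt{nh_n}\,(\tilde f_n(x)-f(x))}{\Lambda_n}=\Big(2f(x)\int K^2\Big)^{1/2}\qquad a.s.$$

PROOF. The upper bound is Lemma 3.6. The left side of (3.9) is zero, so Lemma 3.7 applies for every $\zeta<1$. Let $\zeta\to1$ and $q,R\to\infty$ along sequences. Then $c_*\to\sigma$. □

COROLLARY 3.1. *Under the conditions of Theorem* 3.1 *the following hold.*

(1) *Suppose that $L_n/\ell_n$ has a limit in $[0,\infty]$. Then the law of the iterated logarithm*
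$$\limsup_{n\to\infty}\pm\sqrt{nh_n/(2\ell_n)}\,(\tilde f_n(x)-f(x))=\sigma\qquad a.s.$$
*holds if and only if this limit is zero.*

(2) *If $h_n=n^{-a}$ with $1/2<a<1$, then*
$$\limsup_{n\to\infty}\pm\sqrt{nh_n/\log n}\,(\tilde f_n(x)-f(x))=\kappa(w)\,\sigma\sqrt{2a-1}\qquad a.s.,$$
*where $\kappa(w)=\sqrt2$ for $w\le1/2$, and $\kappa(w)=\sqrt w+\sqrt{1-w}$ for $w\ge1/2$.*

PROOF. Part (1) follows from $L_n+\ell_n\le\Lambda_n^2\le2L_n+\ell_n$. In part (2), $L_n=(a-\frac12)\log n$ and $\Lambda_n\sim\kappa(w)\sqrt{L_n}$. □

THEOREM 3.2. (*Criterion for Pointwise Strong Consistency*). *Suppose that* (C1)–(C4) *hold and $nh_n/\log n\to c\in(0,\infty]$. If $c=\infty$, then $\tilde f_n(x)\to f(x)$ a.s. If $c<\infty$, then*
$$\liminf_{n\to\infty}\tilde f_n(x)<f(x)<\limsup_{n\to\infty}\tilde f_n(x)\qquad a.s.$$

PROOF. If $c=\infty$, apply Theorem 3.1 and $\Lambda_n^2\le2\log n$.

If $c<\infty$, then $(L_n+\ell_n)/(nh_n)\to1/(2c)$. So (3.9) holds for small $\zeta>0$, while $\Lambda_n/\sqrt{nh_n}$ stays away from zero. Lemma 3.7, with both signs, gives the assertion. □

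### 3.3. Remarks

The effect described by Theorem 3.1 is invisible in the limit distribution. Suppose that (C1)–(C4) hold and $nh_n^3\to0$. Given $\mathcal G_n$, the variable $T_n$ is a constant plus a sum of bounded independent terms. By Lemma 3.4 and its proof, on $\Xi_n$ it has conditional mean $o(\sqrt{nh_n})$ and conditional variance $(1+o(1))nh_n\sigma^2$. Lindeberg's theorem gives
$$\sqrt{nh_n}\,(\tilde f_n(x)-f(x))\xrightarrow{L}N(0,\sigma^2),$$
whatever the value of $w$. The large deviations in Lemma 3.7 therefore occur at random sample sizes.

By Fubini's theorem, both theorems hold for almost every fixed realization of the design. Almost every realization satisfies the design conditions of Li (1995): the points are bounded and $n^{-1}\sum z_iz_i^\top\to\Sigma>0$. We do not claim the results for every deterministic design with these two properties. Least squares residuals are not treated here.

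## 4. Examples

Table 1 gives the factor $\kappa(w)$ of Corollary 3.1 for some designs satisfying (C1).

Table 1. The design factor for $h_n=n^{-a}$, $1/2<a<1$

| design | $w$ | $\kappa(w)$ |
|---|---|---|
| location model | $1$ | $1$ |
| two groups with probabilities $0.9$ and $0.1$ | $0.9$ | $1.265$ |
| a control group with probability $0.75$, other design points arbitrary | $0.75$ | $1.366$ |
| two or more equally likely groups | $\le1/2$ | $\sqrt2$ |
| any design with a continuously distributed covariate | $0$ | $\sqrt2$ |

For these bandwidths, adding one continuous covariate to the location model multiplies the almost sure fluctuations of $\tilde f_n(x)$ by $\sqrt2$, even if the true coefficient of the covariate is zero. Any fixed number of further covariates leaves the constant unchanged. This applies in particular to the estimate $\tilde f_n(0)$ used in the LAD tests.
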